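\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{sassumption}{Standing Assumption}
\numberwithin{equation}{section}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\MM{\mathbb M}
\newcommand\RR{\mathbb R}
\allowdisplaybreaks

\begin{document}
\title{Infinite Horizon Optimal Consumption: A Short Verification for Epstein-Zin Preferences with $\theta\in(0,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bayraktar and Lawless on infinite-horizon consumption and investment with Epstein-Zin utility in the regime $\theta\in(0,1)$. The theorem expresses the value function and the optimal policy through any finite-energy minimiser of a possibly non-convex functional. As in their work, the market has a scalar state variable, the myopic consumption ratio has a positive lower bound, and an auxiliary diffusion is positive recurrent. Writing recursive utility as an envelope of additive utilities, we show that the certainty equivalent of a consumption stream, relative to the candidate optimum, lies between two power means of the ratio of the two streams. Both means have order less than one, and the budget constraint bounds the arithmetic mean by one. Optimality and uniqueness of the policy follow from Jensen's inequality. The argument treats risk aversion above and below one together, and uses no perturbation of wealth, comparison of supersolutions, or auxiliary martingale problem. We also prove the required properties of the variational problem directly.
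\end{abstract}

\noindent\textbf{Keywords:} optimal consumption, Epstein-Zin preferences, incomplete markets, infinite horizon, calculus of variations.

\section{Introduction}

Epstein-Zin utility has one parameter for aversion to risk, $\gamma$, and another for aversion to intertemporal substitution, $\delta$. This flexibility has a price: utility is defined only implicitly, by a backward equation that is not Lipschitz and, on an infinite horizon, has no terminal date. Even when the Hamilton-Jacobi-Bellman (HJB) equation has been solved, it takes work to show that the resulting policy beats every competitor.

Bayraktar and Lawless \cite{BL} did this for $\theta\coloneqq\frac{1-\gamma}{1-\delta}\in(0,1)$, in an incomplete market driven by a scalar diffusion. They assume that the myopic consumption ratio has a positive lower bound and that the state variable is positive recurrent after a shift of its drift. Their main theorem states that a minimiser of a certain energy functional determines the value function and the optimal policy. (The minimum is understood to be finite; Section \ref{sec:infinite} shows that the statement has to be read in this way.) The purpose of this paper is to give a simpler proof of that theorem, for the same parameters, markets and admissible policies.

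The proof rests on one estimate. Let $C^*$ be the candidate consumption stream and let $V_0^C$ be the utility of a stream $C$. We construct a probability measure $\MM$ on $\Omega\times[0,\infty)$, which records the share of initial wealth that the candidate spends in each state and at each date. For every consumption stream $C$,
\begin{equation}\label{eq:intro}
\MM\big[(C/C^*)^{1-\gamma}\big]\;\le\;\frac{V_0^C}{V_0^{C^*}}\;\le\;\MM\big[(C/C^*)^{1-\delta}\big]^{\theta}.
\end{equation}
If $C$ can be financed, then $\MM[C/C^*]\le1$. Jensen's inequality now shows that $C^*$ is optimal, and its equality case shows that no other stream is.

Two lemmas lead to \eqref{eq:intro}. The first removes the recursion by writing $(1-\gamma)V_0^C$ as a supremum of explicit integrals. Its proof uses Tonelli's theorem and the inequality between arithmetic and geometric means. The second is the budget constraint, with equality for the candidate, and is proved by It\^o's formula and optional stopping. Beyond textbook analysis and stochastic calculus, we import only the construction of generalised utility in \cite{HHJ2}, which is needed to state the problem.

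Section \ref{sec:lit} discusses earlier proofs and the origin of our tools. Section \ref{sec:model} sets up the control problem and the variational problem, Section \ref{sec:main} states the theorem, and Section \ref{sec:examples} gives two brief examples. Verification is carried out in Section \ref{sec:ver}, and Section \ref{sec:conclusion} concludes. The supporting results are proved in the Appendix.

\section{Literature Review}\label{sec:lit}

The preferences considered here are due to Epstein and Zin \cite{EZ} and, in continuous time, to Duffie and Epstein \cite{DE}. Herdegen, Hobson and Jerome \cite{HHJ1,HHJ2} developed the infinite-horizon theory. For $\theta\in(0,1)$ they assign a generalised utility to every consumption stream. They also verify optimality in a market with constant coefficients, by adding a small multiple of the candidate wealth to the wealth of a competitor.

We know of two verification proofs for $\theta\in(0,1)$ with stochastic investment opportunities, and both develop this perturbation method. Bayraktar and Lawless \cite{BL} change measure by means of an auxiliary martingale problem, show that the candidate solves the utility equation, and prove a transversality condition. They then show that the perturbed candidate is a supersolution, and conclude by minimality when $\gamma<1$ and by a separate comparison lemma when $\gamma>1$. For the martingale problem, and for parts of the analysis of minimisers, they refer to Guasoni, Lawless and Tai \cite{GLT}, who introduced the variational approach for additive utility. Tai \cite[Section 1.2 and Proposition 4.1]{Tai} constructs solutions of the HJB equation from boundary value problems instead. The verification there also uses a change of measure, uniform integrability and transversality estimates, and, for $\gamma>1$, a comparison with a perturbed supersolution. That paper treats $\theta>1$ as well, which we do not.

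Our tools come from duality. The representation of recursive utility as an envelope over discount rates is due to Geoffard \cite{Geo}, El Karoui, Peng and Quenez \cite{EPQ}, and Dumas, Uppal and Wang \cite{DUW}. The work closest to ours in method is that of Matoussi and Xing \cite{MX}. On a finite horizon, they combine this representation with state price densities to obtain a recursive dual problem for Epstein-Zin utility. Lemma \ref{lem:envelope} is a version of the same representation for generalised utility on an infinite horizon; we need no dual recursion.

The deflator in Lemma \ref{lem:budget} is the utility gradient of Duffie and Skiadas \cite{DS}. For additive power utility, verification through a deflator is well established; see \cite{GR,GW,AGHH}. The power transformation in the HJB equation is Zariphopoulou's \cite{Zar}. From \cite{GLT,BL} we take the truncation and bump-function comparisons for minimisers, and the idea of combining the upper bound on a minimiser with recurrence to exclude explosion. We implement that idea with a Lyapunov function, as in Khasminskii's test \cite{Kha}.

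Compared with \cite{BL,Tai}, the proof below is simpler in the following respects.
\begin{itemize}
\item[(i)] The estimate \eqref{eq:intro} replaces the perturbation, the supersolutions and the comparison argument. It covers $\gamma<1$ and $\gamma>1$ at once, and it also gives uniqueness of the optimal policy.
\item[(ii)] We never solve the utility equation for the candidate. A single stopping argument under the original measure replaces the change of measure and the transversality estimate.
\item[(iii)] The variational problem of \cite{BL} is handled without Sobolev embeddings, without separating the convex and non-convex cases, and without appeal to \cite{GLT}.
\end{itemize}

\section{Model}\label{sec:model}

We use the setting of \cite{BL} and, where possible, its notation.

\subsection{Market}

A state variable $Y$ takes values in an open interval $E\subseteq\RR$ and starts at $y\in E$. The safe rate is $r(Y_t)$, and the cumulative excess returns $R$ of $n$ risky assets satisfy
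\begin{equation}\label{eq:market}
dR_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dZ_t,\qquad dY_t=b(Y_t)\,dt+a(Y_t)\,dW_t.
\end{equation}
Here $Z$ and $W$ are Brownian motions of dimensions $n$ and $1$, with $d\langle Z,W\rangle_t=\rho(Y_t)\,dt$, and $\rho^\top\rho\in[0,1]$ is constant. Put $\Sigma=\sigma\sigma^\top$ and $\Upsilon=\sigma\rho a$. The filtered space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfies the usual conditions and $\mathcal F_0$ is trivial. We often omit the argument $Y_t$. For processes, ``a.e.'' refers to $\PP\otimes dt$.

\subsection{Consumption-Investment Problem}\label{sec:problem}

\begin{sassumption}
The parameters $\gamma,\delta\in(0,\infty)\setminus\{1\}$ satisfy $\theta=\frac{1-\gamma}{1-\delta}\in(0,1)$.
\end{sassumption}

A \emph{consumption stream} is a non-negative progressively measurable process. The aggregator is
\[
f(c,v)=\frac{c^{1-\delta}}{1-\delta}\big((1-\gamma)v\big)^{1-1/\theta},
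\]
where negative powers of $0$ equal $\infty$ and $0\cdot\infty=0$. As in \cite{BL}, any discount rate has been absorbed into $r$. Call a stream $C$ \emph{evaluable} if it has a \emph{utility process}, that is, an adapted c\`adl\`ag process $V$ with $(1-\gamma)V\ge0$ and
\begin{equation}\label{eq:utility}
\EE\int_0^\infty|f(C_s,V_s)|\,ds<\infty,\qquad V_t=\EE\Big[\int_t^\infty f(C_s,V_s)\,ds\,\Big|\,\mathcal F_t\Big].
\end{equation}

Utility is extended to all streams by monotone approximation; see \cite[Theorems 6.5, 6.7 and 6.9]{HHJ2} and the restatement in \cite[Definition 2.3]{Tai}. Every consumption stream $C$ is the limit of a sequence of evaluable streams $C^j$ that is non-decreasing if $\gamma<1$ and non-increasing if $\gamma>1$. The \emph{generalised utility} of $C$ is the limit of their utilities,
\begin{equation}\label{eq:generalised}
V_0^C=\lim_{j\to\infty}V_0^{C^j}\in[-\infty,\infty].
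\end{equation}
It does not depend on the sequence, and it agrees with \eqref{eq:utility} when $C$ is evaluable. This construction makes no reference to a market.

\begin{definition}
A pair $(\pi,l)$ of adapted processes is an admissible policy, written $(\pi,l)\in\mathcal A$, if $\pi$ is $R$-integrable, $l\ge0$, the equation
\begin{equation}\label{eq:wealth}
dX_t=X_t\big((r-l_t)\,dt+\pi_t^\top dR_t\big),\qquad X_0=x>0,
\end{equation}
has a unique strong solution, and $C=lX$ is progressively measurable.
\end{definition}

The wealth $X$ of an admissible policy is non-negative. The value function is
\[
\hat V(x,y)=\sup_{(\pi,l)\in\mathcal A}V_0^{lX}.
\]

\subsection{Assumptions and Notation}

Fix $y_0\in E$ and define
\begin{gather*}
\kappa=\Big(1-\frac1\delta\Big)\Big(r+\frac{\mu^\top\Sigma^{-1}\mu}{2\gamma}\Big),\qquad
\tilde b=b+\frac{1-\gamma}{\gamma}\Upsilon^\top\Sigma^{-1}\mu,\\
\eta(y)=\frac1{a^2(y)}\exp\Big(\int_{y_0}^y\frac{2\tilde b(z)}{a^2(z)}\,dz\Big),\qquad
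m=\frac{\gamma}{\gamma+(1-\gamma)\rho^\top\rho},\qquad \nu=\frac m{\delta\theta}.
\end{gather*}
The constants $m$ and $\nu$ are positive. The function $\kappa$ is the myopic consumption ratio.

\begin{assumption}[Well-posedness]\label{as:market}
For some $\alpha\in(0,1)$, the functions $r,\mu,b$ are locally $C^{1,\alpha}$ and $a^2,\Sigma,\Upsilon$ are locally $C^{2,\alpha}$. On $E$ we have $a^2>0$ and $\Sigma$ is positive definite. The martingale problem for \eqref{eq:market} on $\RR^n\times E$ is well posed.
\end{assumption}

\begin{assumption}[Positive myopic consumption]\label{as:kappa}
$\bar\kappa\coloneqq\inf_E\kappa>0$.
\end{assumption}

\begin{assumption}[Stationarity]\label{as:eta}
$\int_E\eta\,dy<\infty$.
\end{assumption}

\begin{assumption}[Recurrence]\label{as:rec}
The integral of $1/(a^2\eta)$ diverges at both endpoints of $E$.
\end{assumption}

\begin{remark}
These are Assumptions 3.1 and 3.3--3.5 of \cite{BL}. We do not need the martingale measure postulated in \cite[Assumption 3.2]{BL}. Of the smoothness in Assumption \ref{as:market}, our arguments use only continuity.
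\end{remark}

\subsection{Variational Problem}

Let $H(E)_+$ be the set of non-negative, locally absolutely continuous functions $g$ on $E$ with $\int_E(g^2+a^2(g')^2)\eta\,dy<\infty$. The \emph{energy} of $g\in H(E)_+$ is
\begin{equation}\label{eq:energy}
I(g)=\int_E\Big(\frac\nu2a^2(g')^2+G(y,g)\Big)\eta\,dy,\qquad G(y,z)=\kappa(y)z^2-\frac{2z^{2-\nu}}{2-\nu}.
\end{equation}
For $\nu=2$, where this formula is undefined, we set $G(y,z)=\kappa(y)z^2-2\log z$. For $\nu\ge2$ we set $G(y,0)=+\infty$. A \emph{minimiser} is a function $g\in H(E)_+$ with
\[
I(g)=\inf_{H(E)_+}I<+\infty.
\]

\begin{theorem}\label{thm:var}
Let Assumptions \ref{as:market}--\ref{as:eta} hold, and suppose that $I$ is not identically $+\infty$. Then a minimiser exists. Every minimiser $g$ belongs to $C^2(E)$, satisfies $0<g\le\bar\kappa^{-1/\nu}$, and solves
\begin{equation}\label{eq:HJB}
\frac\nu2a^2g''+\nu\tilde b\,g'-\kappa g+g^{1-\nu}=0.
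\end{equation}
\end{theorem}

\begin{remark}
The condition $I\not\equiv+\infty$ holds if $\nu<2$, since then $I(0)=0$. It holds for every $\nu$ if $\kappa\eta$ is integrable, since then $I(1)<\infty$. It is not stated in \cite{BL}, but is implicit there; see Section \ref{sec:infinite}.
\end{remark}

\section{Main result}\label{sec:main}

The following theorem and corollary contain Theorem 4.1 and Corollary 4.1 of \cite{BL}.

\begin{theorem}\label{thm:main}
Let $\theta\in(0,1)$, let Assumptions \ref{as:market}--\ref{as:rec} hold, and let $g$ be a (finite-energy) minimiser of \eqref{eq:energy}. Then, for all $x>0$ and $y\in E$,
\[
\hat V(x,y)=\frac{x^{1-\gamma}}{1-\gamma}\,g(y)^m,
\]
and the feedback policy
\begin{equation}\label{eq:policy}
\pi^*=\frac1\gamma\Sigma^{-1}\mu+\frac m\gamma\Sigma^{-1}\Upsilon\frac{g'}g,\qquad l^*=g^{-\nu}
\end{equation}
is optimal in $\mathcal A$. Every optimal policy agrees with it a.e.
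\end{theorem}

\begin{corollary}\label{cor:unique}
If $\theta\in(0,1)$, Assumptions \ref{as:market}--\ref{as:rec} hold and $I\not\equiv+\infty$, then $I$ has exactly one minimiser.
\end{corollary}

\subsection{The Hamilton-Jacobi-Bellman equation}

Equation \eqref{eq:HJB} is the HJB equation for a value function of the form $x^{1-\gamma}g(y)^m/(1-\gamma)$; see \cite[Section 4.1]{BL}. We do not rely on this interpretation. The equation is used once, to show that the candidate's marginal utility has drift rate $-r$. That calculation needs the following identities, which follow directly from the definitions:
\begin{gather}
\gamma+\theta-1=\delta\theta,\qquad (1-\gamma)\Big(r+\frac{\mu^\top\Sigma^{-1}\mu}{2\gamma}\Big)=-\delta\theta\kappa,\label{eq:id1}\\
m\Big(a^2+\frac{1-\gamma}\gamma\Upsilon^\top\Sigma^{-1}\Upsilon\Big)=a^2.\label{eq:id2}
\end{gather}
For the last one, note that $\Upsilon^\top\Sigma^{-1}\Upsilon=a^2\rho^\top\rho$.

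\section{Examples}\label{sec:examples}

Applications are studied in \cite[Section 5]{BL}. The two examples here, both with $n=1$ and $E=\RR$, only illustrate the condition $I\not\equiv+\infty$.

\subsection{Gaussian excess returns}

Let $1<\gamma<\delta$, $\mu(y)=y$ and $b(y)=b_0(\bar\mu-y)$, with constants $r,\sigma,a,b_0>0$ and constant $\rho$. Suppose that $b_0+(1-1/\gamma)\rho a/\sigma>0$. Then $\eta$ is proportional to a Gaussian density and $\kappa$ is a positive quadratic. All four assumptions hold and $I(1)<\infty$, so there is a unique minimiser and Theorem \ref{thm:main} applies to it.

\subsection{A market with infinite energy}\label{sec:infinite}

Let $\gamma=11/10$, $\delta=2$, $\mu=\rho=0$, $\sigma=a=1$, and
\[
r(y)=\sqrt{1+y^2},\qquad b(y)=-\frac{3y}{4(1+y^2)}.
\]
Then $\theta=1/10$, $\nu=5$, $\kappa=r/2$ and $\eta\propto(1+y^2)^{-3/4}$, and all the assumptions of \cite{BL} hold. However, $\min_zG(y,z)=\frac53\kappa(y)^{3/5}$, and $\kappa^{3/5}\eta$ decays like $|y|^{-9/10}$. Hence $I\equiv+\infty$. If functions of infinite energy counted as minimisers, every positive constant would be one, and they cannot all give the value function. Requiring finite energy is therefore necessary for the statement in \cite{BL} to be correct.

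\section{Verification}\label{sec:ver}

In this section Assumptions \ref{as:market} and \ref{as:rec} are in force, and $g$ is any bounded, strictly positive $C^2$ solution of \eqref{eq:HJB}. Fix $x>0$ and $y\in E$, and put
\[
u=x^{1-\gamma}g(y)^m.
\]
Let $\mathcal L$ be the set of non-negative progressively measurable processes with almost surely locally integrable paths. For $\lambda\in\mathcal L$ write
\[
q_t^\lambda=\lambda_t\exp\Big(-\int_0^t\lambda_s\,ds\Big).
\]
The first lemma concerns preferences only.

\begin{lemma}\label{lem:envelope}
For every consumption stream $C$,
\begin{equation}\label{eq:envelope}
(1-\gamma)V_0^C=\sup_{\lambda\in\mathcal L}\;\EE\int_0^\infty C_t^{1-\gamma}(q_t^\lambda)^{1-\theta}\,dt.
\end{equation}
\end{lemma}

The policy \eqref{eq:policy} is a continuous function of $Y$, so it is admissible. Let $X^*$ be its wealth, and put $C^*=l^*X^*$ and $q^*=q^{l^*}$. These processes are strictly positive. The marginal utility of $C^*$ in the additive problem with weight $(q^*)^{1-\theta}$ is
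\begin{equation}\label{eq:xi}
\xi_t\coloneqq(C_t^*)^{-\gamma}(q_t^*)^{1-\theta}=(X_t^*)^{-\gamma}g(Y_t)^m\exp\Big(-(1-\theta)\int_0^tl_s^*\,ds\Big).
\end{equation}
The second equality holds because $(l^*)^{1-\theta-\gamma}=(l^*)^{-\delta\theta}=g^m$. In particular, $\xi_0x=u$.

\begin{lemma}\label{lem:budget}
For every admissible policy, with wealth $X$ and consumption $C$, the process $\xi X+\int_0^\cdot\xi_tC_t\,dt$ is a non-negative local martingale, and
\begin{equation}\label{eq:budget}
\EE\int_0^\infty\xi_tC_t\,dt\le u.
\end{equation}
Equality holds for $C=C^*$.
\end{lemma}

By Lemma \ref{lem:budget}, the formula
\[
\MM[k]\coloneqq\frac1u\,\EE\int_0^\infty k_t\,\xi_tC_t^*\,dt
\]
defines a probability measure on $\Omega\times[0,\infty)$ that is equivalent to $\PP\otimes dt$. The budget constraint \eqref{eq:budget} reads $\MM[C/C^*]\le1$.

The key observation is that each $\lambda$ in \eqref{eq:envelope} can itself be used as a consumption ratio. The budget constraint therefore controls the supremum over $\lambda$ as well as the choice of $C$.

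\begin{prop}\label{prop:means}
Let $C$ be any consumption stream and put $k=C/C^*$. Then
\begin{equation}\label{eq:means}
\MM\big[k^{1-\gamma}\big]\le\frac{(1-\gamma)V_0^C}u\le\MM\big[k^{1-\delta}\big]^\theta.
\end{equation}
\end{prop}

\begin{proof}
For $\lambda\in\mathcal L$ put $w_\lambda=q^\lambda/q^*$. The admissible policy $(\pi^*,\lambda)$ has wealth $X^*\exp(\int_0^\cdot(l^*-\lambda)\,dt)$, so its consumption is $w_\lambda C^*$. Hence $\MM[w_\lambda]\le1$. Since $(C^*)^{1-\gamma}(q^*)^{1-\theta}=\xi C^*$, Lemma \ref{lem:envelope} gives
\[
\frac{(1-\gamma)V_0^C}u=\sup_{\lambda\in\mathcal L}\MM\big[k^{1-\gamma}w_\lambda^{1-\theta}\big].
\]
The choice $\lambda=l^*$ gives the lower bound. H\"older's inequality gives the upper bound, because $k^{1-\gamma}=(k^{1-\delta})^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:var}, the results of this section apply to the minimiser $g$. Taking $k=1$ in \eqref{eq:means} gives $V_0^{C^*}=u/(1-\gamma)$.

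Let $C$ be the consumption of an admissible policy $(\pi,l)$, and put $k=C/C^*$. For $\beta\ne0$ write $\|k\|_\beta=\MM[k^\beta]^{1/\beta}$. By \eqref{eq:means}, the number
\[
\big(V_0^C/V_0^{C^*}\big)^{1/(1-\gamma)}\in[0,\infty]
\]
lies between $\|k\|_{1-\gamma}$ and $\|k\|_{1-\delta}$. This number is a strictly increasing function of $V_0^C$. For every non-zero $\beta<1$, Jensen's inequality gives $\|k\|_\beta\le\MM[k]\le1$, and $\|k\|_\beta=1$ only if $k=1$ a.e. Therefore $V_0^C\le V_0^{C^*}$, with equality only if $C=C^*$ a.e. This proves the formula for $\hat V$ and the optimality of \eqref{eq:policy}.

Finally, suppose that $(\pi,l)$ is optimal, so that $C=C^*$ a.e. The supermartingale $\xi X+\int_0^\cdot\xi C^*\,ds$ starts at $u$ and dominates the martingale $\EE[\int_0^\infty\xi C^*\,ds\mid\mathcal F_t]$, whose mean is $u$. The two processes therefore coincide. The same holds with $X^*$ in place of $X$, so $X=X^*$ and $l=l^*$ a.e. Comparing martingale parts in \eqref{eq:wealth} gives $\pi=\pi^*$ a.e., as $\Sigma$ is positive definite.
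\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $\theta\in(0,1)$ and under the assumptions of \cite{BL}, verification reduces to a budget constraint and the inequalities of H\"older and Jensen. Each assumption has one role. Positive myopic consumption and stationarity make a finite-energy minimiser a bounded positive solution of \eqref{eq:HJB}. That equation makes marginal utility a deflator. Recurrence ensures that the candidate exhausts its budget.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Put $M=\bar\kappa^{-1/\nu}$. Since $\partial_zG(y,z)=2z(\kappa(y)-z^{-\nu})$, the function $G(y,\cdot)$ is strictly decreasing up to $\kappa(y)^{-1/\nu}\le M$ and strictly increasing afterwards. Replacing $\kappa$ by $\bar\kappa$ shows that $G$ is bounded below by a constant. As $\eta$ is integrable, $I$ is well defined and bounded below.

\medskip\noindent\emph{Step 1 (Upper bound and existence).}
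If $I(g)<\infty$, then $I(g\wedge M)\le I(g)$, and the inequality is strict unless $g\le M$. Hence every minimiser is at most $M$, and there is a minimising sequence with $0\le g_j\le M$. Its derivatives are bounded in $L^2(a^2\eta\,dy)$. Pass to a subsequence along which $g_j'$ converges weakly in this space and $g_j(y_0)$ converges. Because $1/(a^2\eta)$ is locally bounded,
\[
g_j(y)=g_j(y_0)+\int_{y_0}^yg_j'(z)\,dz
\]
converges for every $y$. The limit $g$ lies in $H(E)_+$, and $g'$ is the weak limit of $g_j'$. Weak lower semicontinuity of the norm and Fatou's lemma give $I(g)\le\liminf_jI(g_j)$. Thus $g$ is a minimiser.

\medskip\noindent\emph{Step 2 (Positivity).}
Let $g$ be any minimiser. It cannot vanish on an open interval. For $\nu\ge2$ this would make $I(g)$ infinite. For $\nu<2$, a non-zero smooth $\psi\ge0$ with compact support in that interval would give
\[
I(g+\varepsilon\psi)-I(g)=c_1\varepsilon^2-c_2\varepsilon^{2-\nu},\qquad c_1,c_2>0,
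\]
which is negative for small $\varepsilon>0$.

Each point of $E$ therefore lies in a compact interval $J\subset E$ at whose two endpoints $g$ is positive. Choose $\varepsilon>0$ smaller than these two values and than $\min_J\kappa^{-1/\nu}$. Replacing $g$ by $g\vee\varepsilon$ on $J$ gives an element of $H(E)_+$, whose energy is strictly smaller unless $g\ge\varepsilon$ on $J$. Hence $g>0$ on $E$.

\medskip\noindent\emph{Step 3 (Regularity).}
Since $g$ is continuous and positive, we may differentiate $I(g+t\psi)$ at $t=0$ for every $\psi\in C_c^\infty(E)$. This gives
\[
\frac\nu2(a^2\eta g')'=(\kappa g-g^{1-\nu})\eta
\]
in the sense of distributions. The right-hand side is continuous, so $a^2\eta g'$ is $C^1$. The function $a^2\eta$ is positive and $C^1$, with derivative $2\tilde b\eta$. Hence $g\in C^2(E)$ and \eqref{eq:HJB} holds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:envelope}]
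Denote the expectation in \eqref{eq:envelope} by $\Phi(C,\lambda)$.

\medskip\noindent\emph{Step 1 (Evaluable streams).}
Let $V$ be a utility process for $C$. Put $U=(1-\gamma)V$ and $F=C^{1-\delta}U^{1-1/\theta}$. Then $F$ is integrable and
\[
U_t=\EE\Big[\int_t^\infty\theta F_s\,ds\,\Big|\,\mathcal F_t\Big],\qquad C^{1-\gamma}=F^\theta U^{1-\theta}\quad\text{a.e.}
\]
The second identity also holds where $U=0$, because there $F<\infty$ forces $C^{1-\delta}=0$. We redefine $F$ to be zero on the null set where it is infinite.

For $\lambda\in\mathcal L$ put $B_t=\exp(-(1-\theta)\int_0^t\lambda_s\,ds)$, so that
\[
\Phi(C,\lambda)=\EE\int_0^\infty B\,F^\theta(\lambda U)^{1-\theta}\,dt,\qquad\int_0^s(1-\theta)\lambda_tB_t\,dt=1-B_s.
\]
Tonelli's theorem and the tower property give
\[
\EE\int_0^\infty(1-\theta)\lambda_tB_tU_t\,dt=\EE\int_0^\infty\theta F_s(1-B_s)\,ds,
\]
that is,
\begin{equation}\label{eq:tonelli}
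U_0=\EE\int_0^\infty B\big(\theta F+(1-\theta)\lambda U\big)\,dt.
\end{equation}
The weighted inequality between arithmetic and geometric means now yields $U_0\ge\Phi(C,\lambda)$.

For the converse, let $\varepsilon>0$ and take $\lambda=F/(U+\varepsilon)$. This lies in $\mathcal L$ because $\lambda\le F/\varepsilon$. We have $F=\lambda U+\varepsilon\lambda$, and in particular $\lambda U\le F^\theta(\lambda U)^{1-\theta}$. So \eqref{eq:tonelli} becomes
\[
U_0=\EE\int_0^\infty B\lambda U\,dt+\theta\varepsilon\,\EE\int_0^\infty B\lambda\,dt\le\Phi(C,\lambda)+\frac{\theta\varepsilon}{1-\theta}.
\]
As $\varepsilon$ is arbitrary, \eqref{eq:envelope} holds for $C$.

\medskip\noindent\emph{Step 2 (General streams).}
Take $C^j$ as in \eqref{eq:generalised}. For either sign of $1-\gamma$ we have $(C^j)^{1-\gamma}\uparrow C^{1-\gamma}$, so $\Phi(C^j,\lambda)\uparrow\Phi(C,\lambda)$ for each $\lambda$. By Step 1,
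\[
(1-\gamma)V_0^C=\sup_j\sup_\lambda\Phi(C^j,\lambda)=\sup_\lambda\sup_j\Phi(C^j,\lambda)=\sup_\lambda\Phi(C,\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:budget}]
Write $h=g'/g$. The definition of $\pi^*$ reads
\begin{equation}\label{eq:foc}
\gamma\Sigma\pi^*=\mu+mh\Upsilon.
\end{equation}

\noindent\emph{Step 1 (The inequality).}
It\^o's formula applied to \eqref{eq:xi} gives $d\xi/\xi=\Delta\,dt+dN$, where $dN=-\gamma\pi^{*\top}\sigma\,dZ+mah\,dW$ and
\begin{align*}
\Delta={}&(\gamma+\theta-1)l^*-\gamma r+\frac mg\Big(\frac{a^2}2g''+bg'\Big)+\frac{m(m-1)}2a^2h^2\\
&-\gamma\pi^{*\top}(\mu+mh\Upsilon)+\frac{\gamma(\gamma+1)}2\pi^{*\top}\Sigma\pi^*.
\end{align*}
By \eqref{eq:foc}, the second line equals $\frac{1-\gamma}{2\gamma}(\mu+mh\Upsilon)^\top\Sigma^{-1}(\mu+mh\Upsilon)$. Expand this quadratic form. The terms of $\Delta$ in $h^2$ cancel by \eqref{eq:id2}, and the term linear in $h$ turns $b$ into $\tilde b$. Using \eqref{eq:id1}, $m=\delta\theta\nu$ and \eqref{eq:HJB}, we obtain
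\[
\Delta+r=\frac{\delta\theta}g\Big(g^{1-\nu}-\kappa g+\frac\nu2a^2g''+\nu\tilde bg'\Big)=0.
\]
Equation \eqref{eq:foc} also gives $d\langle N,R\rangle=(-\gamma\Sigma\pi^*+mh\Upsilon)\,dt=-\mu\,dt$. For any admissible policy, the product rule therefore yields
\begin{equation}\label{eq:deflated}
d(\xi X)+\xi C\,dt=\xi X\big(\pi^\top\sigma\,dZ+dN\big).
\end{equation}
So $\xi X+\int_0^\cdot\xi C\,dt$ is a non-negative local martingale, hence a supermartingale. It starts at $u$, and \eqref{eq:budget} follows by monotone convergence.

\medskip\noindent\emph{Step 2 (A Lyapunov function).}
Put $\Gamma=\xi X^*$. By \eqref{eq:deflated},
\[
d\Gamma=\Gamma(-l^*\,dt+dL),\qquad dL=(1-\gamma)\pi^{*\top}\sigma\,dZ+mah\,dW.
\]
By \eqref{eq:foc} and \eqref{eq:id2}, $d\langle L,Y\rangle=(\tilde b-b+a^2h)\,dt$. Hence, for $\phi\in C^2(E)$, the process $\Gamma\phi(Y)$ has drift $\Gamma(\mathcal G\phi-l^*\phi)$, where
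\[
\mathcal G\phi=\frac{a^2}2\phi''+(\tilde b+a^2h)\phi'=\frac{(a^2\eta g^2\phi')'}{2\eta g^2}.
\]
Let $s$ be a primitive of $1/(a^2\eta g^2)$, so that $\mathcal Gs=0$. Since $g$ is bounded, Assumption \ref{as:rec} implies that $|s|\to\infty$ at both endpoints of $E$. Boundedness of $g$ also gives $\varepsilon\coloneqq\frac12\inf_El^*>0$.

Take a smooth function $\chi\ge0$ with $\chi(z)=|z|$ for $|z|\ge1$, and put $\phi=K+\chi(s)$ for a constant $K\ge1$. The sublevel sets of $\phi$ are compact in $E$. The function $\mathcal G\phi$ is continuous, has compact support, and does not depend on $K$. We may thus fix $K$ so large that $\mathcal G\phi\le\varepsilon\phi$. As $l^*\ge2\varepsilon$, the positive process $e^{\varepsilon t}\phi(Y_t)\Gamma_t$ then has non-positive drift, and so is a supermartingale.

\medskip\noindent\emph{Step 3 (Equality for the candidate).}
For $j>\phi(y)$ let
\[
\tau_j=\inf\{t\ge0:e^{\varepsilon t}\phi(Y_t)\ge j\}.
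\]
Then $\tau_j\le\varepsilon^{-1}\log j$, and optional stopping gives $j\,\EE[\Gamma_{\tau_j}]\le u\phi(y)$. Up to time $\tau_j$, the state variable stays in the compact set $\{\phi\le j\}$, so $\langle L\rangle_{\tau_j}$ is bounded. Since $0<\Gamma\le u\,\mathcal E(L)$, where $\mathcal E$ is the stochastic exponential, the integral $\int_0^{\cdot\wedge\tau_j}\Gamma\,dL$ is a square-integrable martingale. Taking expectations in \eqref{eq:deflated} gives
\[
u=\EE[\Gamma_{\tau_j}]+\EE\int_0^{\tau_j}\xi C^*\,dt\le\frac{u\phi(y)}j+\EE\int_0^\infty\xi C^*\,dt.
\]
Letting $j\to\infty$ gives equality in \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unique}]
A minimiser exists by Theorem \ref{thm:var}. By Theorem \ref{thm:main}, every minimiser equals $((1-\gamma)\hat V(1,\cdot))^{1/m}$.
\end{proof}

\end{document}
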